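# Learning Equilibria from Data in Polynomial Time: What Best Responses and Known Rewards Can Save

Claude

*Autonomous unpublished manuscript*

## Abstract

Freihaut et al. (2025a) learn an $\varepsilon$-Nash equilibrium of a Markov game in polynomial time by querying an equilibrium expert, with better bounds when a best-response oracle is available. We determine how far side information can reduce the number of expert queries in two-player general-sum games with $S$ states, effective horizon $H$ and five actions. Assume that PPAD has no randomized polynomial-time algorithm. Then a best-response oracle saves no polynomial factor over plain cloning: the query complexity is $SH^3/\varepsilon^2$, up to subpolynomial factors. Revealing the whole game, rewards included, lowers it to $SH^2/\varepsilon$ and no further, although a learner with unlimited time would then need no queries. This second lower bound rests on exact Markov perfect equilibria whose demonstrations can be simulated without knowing any equilibrium. The matching algorithm corrects the cloned policy by convex optimization.

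## 1 Introduction

In Multi-Agent Imitation Learning (MAIL), a learner observes experts who play a Nash equilibrium and must output policies from which no player gains much by deviating. Freihaut et al. (2025a) showed that a fixed dataset may not suffice, even when the transitions are known. They then gave two polynomial-time algorithms that query the expert interactively. MURMAIL uses $\tilde O(\varepsilon^{-8})$ queries, and MAIL-BRO uses $\tilde O(\varepsilon^{-4})$ queries together with a best-response oracle. They also sketched an extension of both to general-sum games.

In general-sum games the expert has two uses. It replaces the unknown rewards, and it lets the learner avoid a PPAD-hard computation. Existing query lower bounds measure only the first use. The best published one, $\Omega(\varepsilon^{-2})$ (Freihaut et al., 2025b), hides the payoffs of a $2\times2$ zero-sum game. It does not apply to a learner that has best responses or rewards.

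This work asks how many queries an *efficient* learner needs when it has such information. Our contributions are the following.

1. With a best-response oracle, essentially $SH^3/\varepsilon^2$ queries are necessary (Theorem 3.1). This is the limit for any general-sum improvement of MAIL-BRO.
2. With the entire game as input, essentially $SH^2/\varepsilon$ queries are still necessary (Theorem 3.2). This is our main result.
3. With the entire game as input, $\tilde O(SH^2/\varepsilon)$ queries suffice (Theorem 4.1).

Both lower bounds assume only worst-case hardness of PPAD.

**Table 1.** Expert queries of polynomial-time learners, for constant numbers of players and actions. Earlier bounds are quoted in their zero-sum form, and those of 2025b are for finite horizon. Ours are for general-sum games with known transitions, and $\alpha>0$ is arbitrary.

| Source | Side information | Upper bound | Lower bound |
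|---|---|---|---|
| MURMAIL | none | $\tilde O(S^4H^{12}/\varepsilon^8)$ | – |
| MAIL-BRO | best responses | $\tilde O(SH^4/\varepsilon^4)$ | – |
| Freihaut et al. (2025b) | none | $\tilde O(S^3H^7/\varepsilon^2)$ | $\Omega(\varepsilon^{-2})$ |
| **This work** | best responses | $\tilde O(SH^3/\varepsilon^2)$, by cloning | $(SH^3/\varepsilon^2)^{1-\alpha}$ |
| **This work** | the entire game | $\tilde O(SH^2/\varepsilon)$ | $(SH^2/\varepsilon)^{1-\alpha}$ |

## 2 Preliminaries

**General-sum Markov games.** A game has $m$ players, $S$ states, $A$ actions per player, transitions $P$, rewards $r_i\in[-1,1]$, discount factor $\gamma$ and initial distribution $d_0$. Let $H=(1-\gamma)^{-1}$. A *profile* $\pi$ consists of one stationary Markov policy per player, and the players randomize independently. Write $V_i^\pi$ for the discounted value and $J_i(\pi)=\langle d_0,V_i^\pi\rangle$. Following the general-sum definition of Freihaut et al. (2025a), let

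$$\text{Nash-Gap}(\pi)=\sum_{i=1}^m\Big(\max_{\nu_i}J_i(\nu_i,\pi_{-i})-J_i(\pi)\Big).$$

A profile is *Markov perfect* if its gap is zero from every starting state.

**Interactive MAIL with side information.** The learner knows $P$, $\gamma$ and $d_0$. An *expert query* names any state $s$ and returns a fresh joint action drawn from the expert profile $\pi^E(\cdot\mid s)$. We consider two models.

- In the *best-response model*, the rewards are hidden. An oracle maps any profile to a best response for each player, optimal from every state. The learner must work with every such oracle.
- In the *known-game model*, the rewards are part of the input.

A randomized learner is *efficient* if its running time is polynomial in the description length of the game, $H$ and $1/\varepsilon$. It *succeeds* if it outputs a profile with gap at most $\varepsilon$ with probability at least $2/3$.

**Regimes.** A *regime* fixes integers $k_1,k_3\ge1$ and $k_2\ge0$, and sets

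$$S=t^{k_1},\qquad H=4t^{k_2},\qquad \varepsilon=H/t^{k_3},\qquad t=1,2,\dots$$

Regimes cover the polynomial scalings in which $S$ and $H/\varepsilon$ grow. They include a fixed discount factor ($k_2=0$) and a fixed accuracy ($k_2=k_3$). A learner *solves* a regime if, for all large $t$, it succeeds on every two-player five-action game with these parameters and every Markov perfect expert.

## 3 On the query complexity of efficient learners

We begin with the oracle used by MAIL-BRO.

**Theorem 3.1.** *Fix a regime and $\alpha>0$. If an efficient learner solves it in the best-response model with at most $(SH^3/\varepsilon^2)^{1-\alpha}$ expert queries, then every PPAD problem has a randomized polynomial-time algorithm.*

*Proof sketch.* We embed a PPAD-hard game in a larger one, so that each player's payoffs in the hard game are multiplied by a *stake*. The stake is set by the opponent's behavior in another part of the state space. The expert makes both stakes zero, so it can play anything in the hard game. A learner must either make a stake small or solve the hard game. Making a stake small requires guessing most of $\Theta(S)$ signs hidden in the rewards. Best responses do not depend on these signs, and each sign costs about $H^3/\varepsilon^2$ queries. The full proof is in Appendix B.2. ∎

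### 3.1 Necessity of expert queries in a known game

When the rewards are known, nothing can be hidden in the game. The reduction must also answer expert queries without knowing an equilibrium.

**Theorem 3.2.** *Fix a regime and $\alpha>0$. If an efficient learner solves it in the known-game model with at most $(SH^2/\varepsilon)^{1-\alpha}$ expert queries, then every PPAD problem has a randomized polynomial-time algorithm.*

*Proof sketch.* A stake now vanishes when the opponent's policy encodes a proof that the hard game has a solution. A solution can be extracted from any nearly correct proof, so every approximate equilibrium again solves the hard game. The proof is zero-knowledge: almost $S$ of its bits can be simulated without a solution.

Each bit is stored as a relative bias $\Delta$ in an action probability of order $1/H$. Reading it therefore costs about $H/\Delta^2$ queries. Checking a clause multiplies two biases, so violations are worth about $H\Delta^2$. Setting $H\Delta^2\approx\varepsilon$ gives $H^2/\varepsilon$ queries per bit. The full proof is in Appendices B.3 and C. ∎

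Theorem 3.2 covers all side information that is computable from the game in polynomial time, including simulators, exact values, gradients and best responses. Its hypothesis is also necessary. Approximate equilibrium computation lies in PPAD (Jin et al., 2023), so if PPAD is easy, no queries are needed.

## 4 Attaining the $1/\varepsilon$ rate in a known game

The error of cloning is of first order in the estimation error. A learner that knows the game can remove the first-order term, because the Nash gap is convex up to second order near the clone.

Algorithm 1 keeps the structure of MAIL-BRO, alternating best responses with no-regret updates. Its updates use the model instead of new queries. Write $\chi^2(p\|p')=\sum_a(p_a-p'_a)^2/p'_a$ and $\iota=\lceil\log(2mSA/\delta)\rceil$.

> **Algorithm 1: Corrected cloning**
>
> **Input:** the game, sample size $N$, iteration count $K$, step size $\eta$.
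>
> 1. Query the expert $N$ times at each state. From the action counts, form $\hat\pi_i(a\mid s)=\frac{N_i(s,a)+\iota}{N+A\iota}$.
> 2. Let $\kappa=50A\iota/N$ and $\mathcal K=\{\pi:\chi^2(\pi_i(\cdot|s)\,\|\,\hat\pi_i(\cdot|s))\le\kappa\text{ for all }i,s\}$. Set $\pi^1=\hat\pi$.
> 3. For $k=1,\dots,K$:
>    - Compute best responses $\nu_i^k$ to $\pi^k$, and let $F_k(\pi)=\sum_i[J_i(\nu_i^k,\pi_{-i})-J_i(\pi)]$.
>    - Set $\pi^{k+1}=\mathrm{Proj}_{\mathcal K}\big(\pi^k-\eta\nabla F_k(\hat\pi)\big)$.
> 4. Return the iterate with the smallest Nash gap.

**Theorem 4.1.** *Let $\varepsilon\le H$, and let $\pi^E$ be any profile. Take $N=\lceil2800\,m^2AH^2\iota/\varepsilon\rceil$, and $K,\eta$ as in Appendix D. Then Algorithm 1 is efficient, and with probability at least $1-\delta$ its output has gap at most $\text{Nash-Gap}(\pi^E)+\varepsilon$.*

For comparison, the uncorrected clone $\hat\pi$ has the same guarantee with $N=O(m^3AH^3\iota/\varepsilon^2)$. This routine bound uses neither rewards nor best responses, and it shows that Theorem 3.1 is tight. Appendix D proves both bounds. It also treats the protocol in which only visited states may be queried.

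## 5 Conclusion and Future Directions

For efficient learners in general-sum games, best responses save no polynomial factor in expert queries. Knowledge of the rewards saves a factor of essentially $H/\varepsilon$. Three questions remain.

**Many actions.** Our bounds match for a constant number of actions. We do not know the optimal dependence on $A$ in the known-game model.

**Constant relative accuracy.** Our regimes require $\varepsilon/H$ to be polynomially small. Daskalakis et al. (2023) use the PCP-for-PPAD conjecture to treat constant $\varepsilon/H$, even without an expert.

**Policies with memory.** Like Freihaut et al. (2025a), we require stationary outputs. The lower bounds use this requirement.

## References

- Aaronson, Wigderson (2009). Algebrization: a new barrier in complexity theory.
- Babichenko, Barman, Peretz (2017). Empirical distribution of equilibrium play and its testing application.
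- Bei, Chen, Zhang (2013). On the complexity of trial and error.
- Ben-Sasson, Sudan (2008). Short PCPs with polylog query complexity.
- Bergerault, Cevher, Mehr (2026). Matching multiple experts: on the exploitability of multi-agent imitation learning. arXiv:2602.21020.
- Daskalakis, Golowich, Zhang (2023). The complexity of Markov equilibrium in stochastic games. arXiv:2204.03991.
- Decatur, Goldreich, Ron (1999). Computational sample complexity.
- Duc, Dziembowski, Faust (2014). Unifying leakage models: from probing attacks to noisy leakage.
- Feige, Lapidot, Shamir (1990). Multiple non-interactive zero knowledge proofs based on a single random string.
- Fink (1964). Equilibrium in a stochastic $n$-person game.
- Freihaut, Viano, Cevher, Geist, Ramponi (2025a). Learning equilibria from data: provably efficient multi-agent imitation learning. arXiv:2505.17610.
- Freihaut, Viano, Nevali, Cevher, Geist, Ramponi (2025b). Rate optimal learning of equilibria from data. arXiv:2510.09325.
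- Goldberg, Marmolejo-Cossío (2018). Learning convex partitions and computing game-theoretic equilibria from best response queries. arXiv:1807.06170.
- Gur, O'Connor, Spooner (2025). A zero-knowledge PCP theorem.
- Jin, Muthukumar, Sidford (2023). The complexity of infinite-horizon general-sum stochastic games.
- Kilian, Petrank, Tardos (1997). Probabilistically checkable proofs with zero knowledge.
- Lovász, Naor, Newman, Wigderson (1995). Search problems in the decision tree model.
- Tang, Swamy, Fang, Wu (2024). Multi-agent imitation learning: value is easy, regret is hard.
- Viano, Freihaut, Nevali, Cevher, Geist, Ramponi (2026). Multi-agent imitation learning with function approximation: linear Markov games and beyond. arXiv:2602.22810.
- Viderman (2015). A combination of testability and decodability by tensor products. arXiv:1105.5806.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent.

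## Contents of Appendix

Appendix A reviews related work. Appendix B proves the lower bounds, using a formula built in Appendix C. Appendix D analyzes Algorithm 1. Appendix E states the two main external results that we use.

## A Related Work

**Multi-agent imitation learning.** Tang et al. (2024) separated matching an expert's value from matching its incentives. After Freihaut et al. (2025a), the rate $\varepsilon^{-2}$ was attained by Freihaut et al. (2025b). Viano et al. (2026) extended it to linear, many-player and discounted games. Bergerault et al. (2026) prove hardness of characterizing the Nash gap under a given imitation error. These works do not lower-bound the queries of learners with side information.

**Equilibria from samples and queries.** Babichenko et al. (2017) show that empirical play approximates a normal-form equilibrium at rate $\varepsilon^{-2}$. Bei et al. (2013) and Goldberg and Marmolejo-Cossío (2018) study deviation and best-response oracles without an expert. Sample lower bounds that apply only to efficient learners go back to Decatur et al. (1999). Algorithm 1 is in the spirit of Le Cam's one-step estimator.

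**Zero knowledge.** Offering a proof as a second way to meet a requirement follows Feige et al. (1990). Zero-knowledge probabilistically checkable proofs are due to Kilian et al. (1997), and Gur et al. (2025) obtain non-adaptive verifiers. We need length nearly linear in the adversary's query budget, so Appendix C gives a direct proof. Its ingredients are known:

- Tseitin search problems (Lovász et al., 1995);
- Valiant's routing through a random intermediate point;
- the algebraic query argument of Aaronson and Wigderson (2009);
- the vanishing test of Ben-Sasson and Sudan (2008).

Replacing noisy observations by occasional exact reads follows Duc et al. (2014).

## B Proofs of the lower bounds

### B.1 Games with stakes

Let $\mathcal G_0$ be a game from Fact E.1, with $n_0$ states, transitions $P_0$, rewards $r_i^0$ and a uniform start. Call a profile a *solution* if its gap in $\mathcal G_0$ is at most $\varepsilon_0=c/n_0$. No player then gains more than $c$ from any state, so finding a solution is PPAD-hard. Solutions can be checked efficiently, so it suffices to find one with constant probability.

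Rounding an exact stationary equilibrium (Fink, 1964) gives a solution with $O(\log n_0)$-bit probabilities. Let $\mathcal V$ be a polynomial-size circuit accepting these solutions. Let $n$ be the maximum of its number of wires, $n_0$ and $1/\varepsilon_0$.

**Parameters.** Assume $\alpha\le1$, and let $C$ be the constant of Proposition C.1. Fix an even $k$ with $k\alpha\ge8C+11$, and put $\ell=kk_1-C-1$. For large $n$, the prime number theorem for progressions gives a prime $q\in[n,2n]$ with $q\equiv1\pmod{16\ell}$. Set $t=q^k$, so that $S=q^{\ell+C+1}$.

Both $SH^3/\varepsilon^2$ and $SH^2/\varepsilon$ are at least $t$. The query budgets in the two theorems therefore satisfy, respectively,

$$Q\le q^{-8C-11}\,SH^3/\varepsilon^2\qquad\text{and}\qquad Q\le q^{-8C-11}\,SH^2/\varepsilon. \tag{1}$$

Asymptotic notation refers to $q\to\infty$. Note that $\gamma\ge3/4$.

**Construction.** The game has a *core*, which is a copy of the states of $\mathcal G_0$, and two disjoint *arenas*. An arena is never left, and only its *owner*, player $i$, receives rewards in arena $i$. Arena $i$ has two entry distributions, $\rho_i^+$ and $\rho_i^-$. We require that the value of $\rho_i^-$ does not depend on the owner's policy.

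Play starts uniformly in the core, where rewards are zero. From a core state $s$ under joint action $\mathbf a$:

- With probability $1/(2\gamma)$, the game moves according to $P_0$.
- Otherwise it picks $i\in\{1,2\}$ uniformly and enters arena $i$ through $\rho_i^\pm$ with probability $(2\pm r_i^0(s,\mathbf a))/4$.

We pad to five actions by duplication, and to $S$ states with unreachable absorbing states of reward zero.

For a profile $\pi$, let $U_i^\pm=\langle\rho_i^\pm,V_i^\pi\rangle/H$. The *stake* of player $i$ is $g_i=U_i^+-U_i^-$. Let $g_i^\star$ be its maximum over the owner's policies in arena $i$.

The Bellman equation at a core state reads

$$V_i^\pi(s)=\mathbb E_{\mathbf a}\Big[\tfrac12(P_0V_i^\pi)(s,\mathbf a)+\tfrac H2(\gamma-\tfrac12)\big(U_i^-+\tfrac12g_i+\tfrac14g_i\,r_i^0(s,\mathbf a)\big)\Big].$$

Let $V_i^0\in[-2,2]$ be the value in $\mathcal G_0$ of the core part of $\pi$. Solving the equation gives

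$$V_i^\pi(s)=H(\gamma-\tfrac12)\Big(U_i^-+g_i\,\frac{4+V_i^0(s)}8\Big). \tag{2}$$

**Lemma B.1.**

*(a) If both owners play optimally at every state of their arenas and $g_1=g_2=0$, then $\pi$ is Markov perfect.*

*(b) If $\text{Nash-Gap}(\pi)\le\varepsilon$ and $g_1^\star,g_2^\star\ge64\varepsilon/(H\varepsilon_0)$, then the core part of $\pi$ is a solution.*

*Proof.* (a) No player can gain from an arena state. A deviation of player $i$ leaves $U_i^-$ unchanged and makes $g_i\le0$. By (2), it gains nothing from a core state either.

(b) By (2), deviating only in arena $i$ gains at least $H(g_i^\star-g_i)/16$. Hence $g_i\ge48\varepsilon/(H\varepsilon_0)$. Deviating only in the core gains at least $Hg_i/32\ge\varepsilon/\varepsilon_0$ times the best gain of player $i$ in $\mathcal G_0$. Summing over the players proves the claim. ∎

**Waiting states.** Both reductions use states at which the owner's opponent either *waits* or *leaves*. To a leaving probability $p$ we associate the *bias* $x\in[-1,1]$ given by

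$$x=\frac{\gamma p-(1-\gamma)}{\gamma p+(1-\gamma)},\qquad\text{that is,}\qquad p=p(x):=\frac{1-\gamma}\gamma\cdot\frac{1+x}{1-x}.$$

Let $\psi$ be affine. Suppose that the owner earns $\psi(-1)$ per step in the state and $\psi(1)$ per step after leaving it. The value of the state is then

$$H\,\frac{(1-\gamma)\psi(-1)+\gamma p\,\psi(1)}{1-\gamma+\gamma p}=H\psi(x). \tag{3}$$

For $|x|\le1/24$ we have $p(x)<1/2$ and

$$\chi^2\big(\mathrm{Ber}(p(x))\,\|\,\mathrm{Ber}(p(0))\big)=\frac{1-\gamma}{2\gamma-1}\cdot\frac{4x^2}{(1-x)^2}\le\frac{9x^2}H. \tag{4}$$

### B.2 Proof of Theorem 3.1

**The arenas.** Let $L=\lfloor S/9\rfloor$ and $\Delta=q^2\varepsilon/H\le1/24$. Each arena has $L$ waiting states. Each waiting state $v$ carries an independent uniform sign $z_v$, drawn by the reduction.

The owner has actions $a\in\{0,+,-\}$. Define

$$\psi_0(x)=\frac{\Delta-z_vx}5,\qquad \psi_\pm(x)=\psi_0(x)+\frac{2(\pm x-\Delta)}5.$$

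Action $a$ earns $\psi_a(-1)$ at $v$. If the opponent leaves, the game moves to an absorbing state $(v,a)$ with reward $\psi_a(1)$. Let $\rho^+$ be uniform on the waiting states, and let $\rho^-$ be a point mass on an absorbing state with reward zero. The transitions do not depend on $z$.

By (3), $g_i^\star$ is the average over arena $i$ of

$$\max_a\psi_a(x_v)=\tfrac15\big[\Delta-z_vx_v+2(|x_v|-\Delta)_+\big].$$

This expression is nonnegative. It vanishes at $x_v=z_v\Delta$, and it is at least $\Delta/5$ when $z_vx_v\le0$.

**The expert.** Owners play $0$, their opponents use biases $z_v\Delta$, and play in the core is fixed arbitrarily. This profile is Markov perfect by Lemma B.1(a).

**The oracle.** The response of player $i$ has three parts:

- in its own arena, the first maximizer of $(0,\,x_v-\Delta,\,-x_v-\Delta)$;
- in the other arena, a fixed action;
- in the core, a best response of $\mathcal G_0$ that is optimal from every state.

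Since $g_i^\star\ge0$, (2) shows that this response is optimal from every state. It does not depend on $z$.

**The signs stay hidden.** Let $\mathbb P$ be the joint law of $z$ and the learner's execution. Let $\mathbb Q$ be the same law when the expert uses bias zero everywhere. By (4), the chain rule and (1),

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le9Q\Delta^2/H=o(S).$$

Let $E$ be the event that, in some arena, fewer than $L/4$ output biases satisfy $z_vx_v\le0$. Under $\mathbb Q$ the output is independent of $z$, so Hoeffding's inequality gives $\mathbb Q(E)\le2e^{-L/8}$. By data processing,

$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{L/8-\log 2}=o(1).$$

Outside $E$, both $g_i^\star$ are at least $\Delta/20\ge64\varepsilon/(H\varepsilon_0)$. The reduction simulates the expert and the oracle in polynomial time. By Lemma B.1(b), it finds a solution with probability at least $2/3-o(1)$. ∎

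### B.3 Proof of Theorem 3.2

Let $\Psi$ be the formula of Proposition C.1 for the circuit $\mathcal V$, with truth values $\pm1$. Put $\Delta=q^{C+1}\sqrt{\varepsilon/H}$. This number is rational and at most $1/24$. The two arenas have the same structure.

**Variable states.** An arena has absorbing states $\oplus$ and $\ominus$ with rewards $1$ and $-1$. Each variable $v$ of $\Psi$ is a waiting state with reward $-1$, which leaves to $\oplus$. By (3), its value is $Hx_v$.

Call an affine function $\beta_0+\sum_v\beta_vx_v$ a *lottery* if all $\beta_v\ge0$ and $|\beta_0|+\sum_v\beta_v\le1$. Such a function is the value, divided by $H$, of a distribution on variable states and $\oplus,\ominus$. We identify it with that distribution.

**Clause states.** Consider a clause with variables $v_j$ and signs $s_j$, for $j=1,2,3$. Literal $j$ is true under an assignment $z$ when $s_jz_{v_j}=1$. The clause gets a state with reward zero. There the owner picks $a\in\{0,\dots,4\}$ and the opponent picks $b\in\{0,\dots,3\}$. Define

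$$c_0=1+\tfrac1\gamma,\qquad c_1=c_2=c_3=\tfrac1\gamma,\qquad y_{j,b}=\mathbf 1\{b=j\}-\tfrac{c_b}8,\qquad B=\tfrac1{12}\sum_jx_{v_j},$$

$$L_{0,b}=c_bB,\qquad L_{j,b}=c_bB-\tfrac1{12}y_{j,b},\qquad L_{4,b}=c_bB+\tfrac1{12}\Big(c_b\Delta^2-\sum_jy_{j,b}\,s_jx_{v_j}\Big).$$

Since $1\le c_b\le7/3$ and $|y_{j,b}|\le1$, each $L_{a,b}$ is a lottery. If $b\ge1$, the next state is drawn from $L_{a,b}$. If $b=0$, the game stays with probability $\gamma$ and otherwise draws the next state from $L_{a,0}$.

The distribution $\rho^+$ is uniform on clause states. The distribution $\rho^-$ picks a uniform clause and draws from its lottery $B$. In total we use at most $4q^{\ell+C}+4+n_0\le S$ states.

**Values.** Suppose that the opponent plays $\nu$ at a clause state. Put

$$\lambda_0=\frac{\gamma(1-\gamma)\nu_0}{1-\gamma^2\nu_0},\qquad\lambda_j=\frac{\gamma\nu_j}{1-\gamma^2\nu_0},\qquad y_j=\lambda_j-\frac18.$$

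Direct calculation gives $\sum_bc_b\lambda_b=1$, and hence $\sum_b\lambda_by_{j,b}=y_j$. By the Bellman equation, the value of always playing $a$ at this state, divided by $H$, is

$$\sum_b\lambda_bL_{a,b}=B+\frac{\Phi_a}{12},\qquad\text{where}\quad\Phi_0=0,\quad\Phi_j=-y_j,\quad\Phi_4=\Delta^2-\sum_jy_js_jx_{v_j}.$$

Mixed actions give the corresponding averages. Thus $g_i^\star$ is the average of $\max_a\Phi_a/12\ge0$ over the clauses of arena $i$.

**Every approximate equilibrium yields a solution.** Round the biases in arena $i$ to their signs. In a falsified clause, $-1\le s_jx_{v_j}\le0$ for all $j$. Let $M=\max_a\Phi_a\ge0$. Then $y_j\ge-M$, so

$$M\ge\Phi_4\ge\Delta^2-3M.$$

Hence $M\ge\Delta^2/4$. There are now two cases.

- If some arena falsifies at most a $q^{-C}$ fraction of the clauses, Proposition C.1(a) gives a solution.
- Otherwise both $g_i^\star$ are at least $q^{-C}\Delta^2/48\ge64\varepsilon/(H\varepsilon_0)$, and Lemma B.1(b) gives a solution.

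So any profile with gap at most $\varepsilon$ yields a solution in polynomial time.

**The expert.** Draw a satisfying assignment $z$ as in Proposition C.1(b), and use it in both arenas. Owners play $0$, and play in the core is fixed. The opponent uses $x_v=z_v\Delta$ at variable states. At clause states it uses

$$\lambda_j=\tfrac18+\Delta\,\mathbf 1\{\text{literal }j\text{ is true}\},\qquad\lambda_0=\frac{\gamma-\sum_j\lambda_j}{\gamma+1}\ge\tfrac17.$$

These weights satisfy $\sum_bc_b\lambda_b=1$, so they are realized by $\nu\propto(\lambda_0,\lambda_1/H,\lambda_2/H,\lambda_3/H)$. Every clause has a true literal, so every $\Phi_a$ is at most zero. By Lemma B.1(a), the expert is Markov perfect.

**Answering queries by reading few variables.** At a variable or clause state, the expert's action law is one of at most eight known laws $\nu_\theta$. The index $\theta$ is determined by at most three variables of $z$. Let $\nu_*$ be the law obtained by setting $\Delta=0$. Then

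$$\chi^2(\nu_\theta\|\nu_*)=O(\Delta^2/H).$$

For variable states this is (4). At a clause state, each action $b\ge1$ has probability $\Theta(1/H)$, which changes by a factor $1+O(\Delta)$. Action $0$ has probability above $1/2$, which changes by $O(\Delta/H)$.

Let $N_0=\lfloor H/(\Delta^2q^{4C+6})\rfloor\ge1$. Let $\mu$ be the pointwise minimum of $\nu_*^{\otimes N_0}$ and all the $\nu_\theta^{\otimes N_0}$. By Pinsker's inequality, $\mu$ has mass $1-\beta$ with $\beta=O(q^{-2C-3})$.

When such a state is first queried, prepare its first $N_0$ answers as follows.

1. Draw $X\sim\nu_*^{\otimes N_0}$, and keep it with probability $\mu(X)/\nu_*^{\otimes N_0}(X)$.
2. Otherwise *open* the state by reading $\theta$, and sample from $(\nu_\theta^{\otimes N_0}-\mu)/\beta$.

If the state is queried more than $N_0$ times, open it and continue with fresh draws from $\nu_\theta$. Given $z$, the answers have exactly the expert's law. Rejection sampling performs step 2 in $1/\beta$ expected trials, and that step occurs with probability $\beta$. The expected running time is therefore polynomial.

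By Markov's inequality, step 2 opens at most $Sq^{-2C-2}$ states with probability $1-o(1)$. By (1), the number of states opened through repeated queries is at most

$$Q/N_0\le2Qq^{6C+8}\varepsilon/H^2\le Sq^{-2C-2}.$$

Hence, with probability $1-o(1)$, the procedure reads at most $6Sq^{-2C-2}\le q^{\ell-C}$ variables.

Finally, answer these reads with the simulator of Proposition C.1(b), and stop if the read budget or a suitable polynomial time bound is exceeded. The resulting algorithm uses only $\mathcal G_0$. It finds a solution with probability at least $2/3-o(1)$. ∎

## C A zero-knowledge formula

**Proposition C.1.** *There is an absolute integer constant $C$ such that the following holds for every constant $\ell\ge3$. Take a satisfiable circuit with at most $n$ wires and a large prime $q\ge n$ with $q\equiv1\pmod{16\ell}$. In time $\mathrm{poly}(q)$ one can build a 3-CNF formula $\Psi$, with at most $q^{\ell+C}$ variables and at most $q^{\ell+C}$ clauses, that has two properties.*

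*(a) From any assignment that falsifies at most a $q^{-C}$ fraction of the clauses, an accepted input of the circuit can be computed in time $\mathrm{poly}(q)$.*

*(b) There are a distribution on satisfying assignments and a $\mathrm{poly}(q)$-time simulator that is given no accepted input. For any algorithm that adaptively reads at most $q^{\ell-C}$ variables, the real and simulated answers are within total variation distance $o(1)$.*

### C.1 Construction

Work over $\mathbb F=\mathbb F_q$. Let $h=(q-1)/(16\ell)$, and let $\omega$ have multiplicative order $h$. We use the following notation.

- The *grid* is $\Gamma=\langle\omega\rangle^\ell$. Its size is $T=h^\ell$, which is nonzero in $\mathbb F$.
- $\mathcal P_D$ is the space of polynomials in $\ell$ variables with degree at most $D$ in each variable.
- For $v\in\Gamma$, the polynomial $\delta_v\in\mathcal P_{h-1}$ is the indicator of $v$ on the grid.
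- The map $\sigma_i$ multiplies coordinate $i$ by $\omega$.

For $\ell$-tuples of polynomials $\varphi$ and $u$, define

$$b_\varphi=1+\sum_i(\varphi_i-\varphi_i\circ\sigma_i),\qquad\partial u=\sum_i(X_i^h-1)u_i.$$

By division with remainder, every $E\in\mathcal P_D$ that vanishes on $\Gamma$ equals $\partial u$ for some $u\in\mathcal P_D^\ell$.

We always have $\sum_{v\in\Gamma}b_\varphi(v)=T$. Adding $\delta_{\sigma_iv}$ to $\varphi_i$ moves one unit of $b_\varphi$ from $v$ to $\sigma_iv$. Such steps connect the grid, so every function on $\Gamma$ with sum $T$ arises as some $b_\varphi|_\Gamma$.

Express Booleanity of the wires, the gates and acceptance as $O(n)$ quadratic equations, and homogenize them. This gives quadratic forms $G_j$ such that $G_j(1,w)=0$ for all $j$ exactly when $w\in\mathbb F^n$ is an accepting computation. Fix such a $w$. Draw a *certificate* by making each of the following choices uniformly:

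1. a point $y\in\Gamma$;
2. $\varphi\in\mathcal P_{2h}^\ell$ with $b_\varphi=T\delta_y$ on $\Gamma$;
3. $f\in\mathcal P_{2h}^n$ with $f=Tw\,\delta_y$ on $\Gamma$;
4. for each $j$, a tuple $u^j\in\mathcal P_{4h}^\ell$ with
$$\partial u^j=G_j(b_\varphi,f). \tag{5}$$

The last choice is possible because the right side of (5) vanishes on $\Gamma$. The *symbol* at $x\in\mathbb F^\ell$ lists the values at $x$ of $\varphi$, $f$ and all $u^j$.

There is one test for each $x\in\mathbb F^\ell$. It checks (5) at $x$. It also checks that every table has individual degree at most $4h$ on every axis-parallel plane through $x$.

A test reads at most $\ell^2q^2$ symbols. Encode field elements in binary, read modulo $q$. Convert each test to 3-CNF, with auxiliary variables for its wires. For large $q$, each test uses at most $q^{C_0}$ variables and clauses, where $C_0\ge2$ is an absolute integer. Let $\Psi$ be the conjunction of the tests, and take $C=C_0+2$. Every certificate determines a satisfying assignment, in which each variable depends on at most $\ell^2q^2$ symbols.

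### C.2 Proof of (a)

At most $q^{\ell+C_0-C}$ clauses are falsified, so at most a $q^{-2}$ fraction of the tests reject. By Fact E.2, every table is within relative distance $O_\ell(q^{-2})$ of a polynomial in $\mathcal P_{4h}$.

These polynomials can be found efficiently. Reed–Solomon decoding corrects a $1/4$ fraction of errors on a line. Decoding parallel hyperplanes recursively, and then the transversal lines, therefore corrects a $4^{-\ell}$ fraction.

For fixed $j$ and uniform $x$, equation (5) uses at most $n+3\ell$ table entries, each at a uniformly distributed point. The decoded polynomials thus satisfy it on a $1-O_\ell(1/q)$ fraction of the points. Both sides have total degree at most $8\ell h<q/2$. By the Schwartz–Zippel lemma, (5) holds identically.

Since $\sum_\Gamma b_\varphi=T\ne0$, some $v\in\Gamma$ has $b_\varphi(v)\ne0$. All $G_j(b_\varphi,f)$ vanish at $v$. Hence $f(v)/b_\varphi(v)$ is an accepting computation. ∎

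### C.3 Proof of (b)

For $K\subseteq\mathbb F^\ell$, let $Z_K=\{p\in\mathcal P_{h-1}:p|_K=0\}$. Call $v\in\Gamma$ *hidden from $K$* if some $p\in Z_K$ has $p(v)=1$. In that case, call $p\delta_v$ a *$K$-bump at $v$*. It lies in $\mathcal P_{2h}$, vanishes on $K$, and equals $\delta_v$ on $\Gamma$.

If $v$ is not hidden, then evaluation at $v$, as a functional on $\mathcal P_{h-1}$, is spanned by the evaluations on $K$. The grid evaluations are linearly independent. So at most $|K|$ grid points are not hidden.

**Lemma C.2.** *Let $E=\sum_ke_kR_k$, where the $e_k$ are $K$-bumps and $R_k\in\mathcal P_{2h}$. If $E$ vanishes on $\Gamma$, then $E=\partial u$ for some $u\in\mathcal P_{4h}^\ell$ with $u|_K=0$.*

*Proof.* Let $W$ be the linear space of all such $\partial u$. It contains $p\delta_vR$ whenever $p\in Z_K$, $R\in\mathcal P_{2h}$ and $R(v)=0$. Indeed, $\delta_vR=\partial u'$ with $u'\in\mathcal P_{3h}^\ell$, and then $p\delta_vR=\partial(pu')$.

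Thus $e_kR_k\equiv R_k(v)e_k$ modulo $W$ when $e_k$ is a bump at $v$. Two bumps at the same point are also congruent, because

$$p\delta_v-p'\delta_v=p\delta_v(1-p')-p'\delta_v(1-p).$$

So $E$ is congruent to a linear combination with at most one bump per point. The coefficient at $v$ is $E(v)=0$. ∎

It suffices to treat a deterministic algorithm that reads $M\le\ell^2q^{\ell-C+2}$ symbols. Let $K_s$ be the set of its first $s$ query points.

**Lemma C.3.** *For a random certificate, $y$ is hidden from $K_M$ except with probability at most $2\ell(\ell+1)M/h^{\ell-1}$.*

*Proof.* Write $K^+=K\cup\bigcup_i\sigma_iK$. Let $Y_s$ be the set of grid points not hidden from $K_s^+$. These sets increase with $s$, and $|Y_M|\le(\ell+1)M$. The set $Y_s$ is determined by the first $s-1$ answers. It suffices to bound $\Pr[y\in Y_M]$.

*Moving the point $y$.* Let $\Pi(v,v')$ be the path from $v$ to $v'$ that corrects the coordinates in order, using steps $\sigma_i$. If $v,v'$ are independent and uniform, it lies on $\ell$ grid lines, each uniform among the lines of its direction. It then contains any fixed point with probability at most $\ell h/T$.

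Let $\tau=(y,\varphi|_\Gamma)$, and draw $r,y'\in\Gamma$ independently and uniformly. Modify $\varphi|_\Gamma$ by moving $T$ units along $\Pi_1=\Pi(y,r)$ and then along $\Pi_2=\Pi(r,y')$. Call the result $\tau'=(y',\varphi'|_\Gamma)$. Given $(y,r,y')$, the table $\varphi'|_\Gamma$ is uniform among those valid for $y'$. Hence $\tau'$ is independent of $(y,r)$, while $\tau$ is independent of $(r,y')$.

*A hidden move cannot be seen.* Fix $\tau,r,y'$, and let $\Pi=\Pi_1\cup\Pi_2$. Suppose that every point of $\Pi$ is hidden from $K^+$. We claim that the symbols on $K$ have the same law under $\tau$ and under $\tau'$.

The two grid tables for $(\varphi,f)$ differ by a combination of indicators of points of $\Pi$. Replace each indicator by a fixed $K^+$-bump. Adding the result is a bijection between the polynomials $(\varphi,f)$ compatible with $\tau$ and those compatible with $\tau'$. This bijection preserves values on $K$.

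A $K^+$-bump is a $K$-bump, and so is its composition with any $\sigma_i$. Hence $b_\varphi$ and $f$ change by combinations of $K$-bumps. The change in $G_j(b_\varphi,f)$ therefore satisfies the hypotheses of Lemma C.2. So the two solution spaces of (5) differ by a translation that vanishes on $K$. This proves the claim.

*First contact.* Consider the first $s$ at which $Y_s$ meets $\Pi$. By the claim, the preceding $s-1$ answers have the same probability under $\tau$ and $\tau'$. At that time $Y_s$ meets $\Pi_1$ or $\Pi_2$, so

$$\Pr_\tau[Y_M\cap\Pi\ne\emptyset]\le\Pr_\tau[Y_M\cap\Pi_2\ne\emptyset]+\Pr_{\tau'}[Y_M\cap\Pi_1\ne\emptyset].$$

Average over $\tau,r,y'$. By the two independence statements, each term on the right averages to at most $(\ell+1)M\cdot\ell h/T$. Since $y\in\Pi$, the lemma follows. ∎

**The simulator.** Draw $y$ and $\varphi$ as in a certificate. Draw $f^0\in\mathcal P_{2h}^n$ uniformly subject to $f^0|_\Gamma=0$. None of this uses $w$.

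If $y$ is hidden from $K$, choose a $K$-bump $e$ at $y$ and put

$$E_j=G_j(b_\varphi,f^0)-G_j(T,0)\,e,\qquad\mathcal U_j(K)=\{u|_K:u\in\mathcal P_{4h}^\ell,\ \partial u=E_j\}.$$

The polynomial $E_j$ vanishes on $\Gamma$, so the affine space $\mathcal U_j(K)$ is nonempty. By Lemma C.2, it does not depend on $e$. Consequently, if $K\subseteq K'$ and $y$ is hidden from $K'$, restriction maps $\mathcal U_j(K')$ onto $\mathcal U_j(K)$. It also maps the uniform law to the uniform law.

On a new query $x$, the simulator adds $x$ to $K$ and aborts if $y$ is no longer hidden. Otherwise it returns $\varphi(x)$ and $f^0(x)$. For each $j$, it extends its earlier answers for $u^j$ to a uniformly random compatible element of $\mathcal U_j(K)$. Each step is linear algebra in dimension $\mathrm{poly}(q)$.

**Correctness.** Fix $y$ and a transcript with query set $K$ from which $y$ is hidden. By the restriction property, its probability under the simulator is the probability that $\varphi|_K$, $f^0|_K$ and independent uniform elements of the spaces $\mathcal U_j(K)$ match it.

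In a real certificate we may generate $f$ as $f^0+Tw\,e$, which agrees with $f^0$ on $K$. The difference $G_j(b_\varphi,f)-E_j$ is $e$ times an element of $\mathcal P_{2h}$, and it vanishes on $\Gamma$. By Lemma C.2, given $\varphi$ and $f^0$, the real $u^j|_K$ are also independent and uniform on $\mathcal U_j(K)$.

Thus every transcript in which $y$ stays hidden has the same probability in both experiments. By Lemma C.3, their total variation distance is $O_\ell(q^{3-C})=o(1)$. ∎

## D Analysis of Algorithm 1

**Lemma D.1.** *If $N\ge A\iota$, then $\pi^E\in\mathcal K$ with probability at least $1-\delta$.*

*Proof.* Fix a player and a state, with expert law $p$, counts $N_a$ and estimate $\hat p$. Bernstein's inequality and a union bound give

$$|N_a-Np_a|\le\sqrt{2Np_a\iota}+\iota$$

for all players, states and actions, with probability at least $1-\delta$. This implies $Np_a\le4(N_a+\iota)$, and then $|Np_a-N_a-\iota|\le5\sqrt{\iota(N_a+\iota)}$.

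Now $\chi^2(p\|\hat p)=\min_\lambda\sum_a(p_a-\lambda\hat p_a)^2/\hat p_a$. Taking $\lambda=(N+A\iota)/N$ bounds it by $25A\iota(N+A\iota)/N^2\le\kappa$. ∎

**Lemma D.2.** *Assume $m\kappa\le1/H$. Let $J$ be either $J_i(\cdot)$ or $J_i(\nu_i,\cdot)$ for a fixed policy $\nu_i$. For every $\pi\in\mathcal K$,*

$$|J(\pi)-J(\hat\pi)|\le5\sqrt{m\kappa H^3},\qquad\big|J(\pi)-J(\hat\pi)-\langle\nabla J(\hat\pi),\pi-\hat\pi\rangle\big|\le7m\kappa H^2.$$

*Proof.* Run the game under $\hat\pi$, with player $i$ following $\nu_i$ in the second case. List the individual actions in order of time and player. If the $l$-th action is $a$, taken by player $j$ at state $s$, let $\xi_l=\pi_j(a|s)/\hat\pi_j(a|s)-1$. Set $\xi_l=0$ for a player held at $\nu_i$. These are martingale differences with conditional variance at most $\kappa$.

The likelihood ratio $W_k=\prod_{l\le k}(1+\xi_l)$ satisfies

$$\mathbb E(W_k-1)^2\le(1+\kappa)^k-1\le k\kappa e^{k\kappa}.$$

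Its nonlinear part is

$$R_k=W_k-1-\sum_{l\le k}\xi_l=\sum_{l\le k}(W_{l-1}-1)\xi_l.$$

The summands are orthogonal, so $\mathbb ER_k^2\le(k\kappa)^2e^{k\kappa}$.

We have $J(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E[r_tW_{m(t+1)}]$, where $r_t$ is the reward of player $i$ at time $t$. Replacing $W$ by $W-R$ gives the first-order Taylor polynomial at $\hat\pi$. Also

$$\gamma^te^{m(t+1)\kappa/2}\le\sqrt e\,\bar\gamma^{\,t},\qquad\text{where }\bar\gamma=1-\tfrac1{2H}.$$

The claims follow from $\sum_t\sqrt{t+1}\,\bar\gamma^t\le(2H)^{3/2}$ and $\sum_t(t+1)\bar\gamma^t=4H^2$. ∎

**Proof of Theorem 4.1.** The chosen $N$ meets the hypotheses of both lemmas. Assume $\pi^E\in\mathcal K$. Let $\bar F_k$ be the linearization of $F_k$ at $\hat\pi$. By Lemma D.2, on $\mathcal K$,

$$|F_k-\bar F_k|\le14m^2\kappa H^2\le\varepsilon/4.$$

We have $F_k(\pi^k)=\text{Nash-Gap}(\pi^k)$ and $F_k(\pi^E)\le\text{Nash-Gap}(\pi^E)$. Therefore

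$$\text{Nash-Gap}(\pi^k)-\text{Nash-Gap}(\pi^E)\le\bar F_k(\pi^k)-\bar F_k(\pi^E)+\varepsilon/2. \tag{6}$$

By the policy gradient formula, each partial derivative of $J$ at state $s$ is at most $H^2$ times the normalized occupancy of $s$ in absolute value. Hence $\|\nabla F_k(\hat\pi)\|_2\le G:=2m^2AH^2$. The diameter of $\mathcal K$ is at most $D:=\sqrt{2mS}$.

Take $K=\lceil(2GD/\varepsilon)^2\rceil$ and $\eta=D/(G\sqrt K)$. Projected gradient descent on the affine losses $\bar F_k$ has average regret at most $GD/\sqrt K\le\varepsilon/2$ (Zinkevich, 2003). Averaging (6) over $k$ proves the bound.

Each iteration solves $m$ Markov decision processes, some linear systems, and one convex projection. Polynomially many bits of precision suffice, so the algorithm is efficient. ∎

**Plain cloning.** The first bound of Lemma D.2 holds for all deviations $\nu_i$ at once. Hence

$$\text{Nash-Gap}(\hat\pi)\le\text{Nash-Gap}(\pi^E)+10m\sqrt{m\kappa H^3},$$

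which gives the baseline stated in Section 4.

**Querying only visited states.** Let $w_s$ be the maximum of $\mathbb E[\gamma^{\tau_s}]$ over joint policies, where $\tau_s$ is the hitting time of $s$. It can be computed from $P$. Treat the states with $w_s<\varepsilon/(8mSH)$ as absorbing with reward zero. This changes each $J_i$ by at most $\varepsilon/(8m)$, and each gap by at most $\varepsilon/4$. Every other state can be reached $N$ times, with high probability, in polynomially many rollouts. Running either method on the modified game with accuracy $\varepsilon/2$ therefore gives the same query bound up to a constant factor.

## E Useful Results

**Fact E.1** (Daskalakis et al., 2023, Theorem 3.1 and its construction). *There is a constant $c\in(0,1]$ for which the following problem is PPAD-hard. Given a two-player Markov game with two actions, rewards in $[-1,1]$ and discount factor $1/2$, find a stationary profile from which no player can gain more than $c$ at any starting state.*

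**Fact E.2** (Viderman, 2015, Theorem 3.2 and Corollary 3.3 of the arXiv version, applied to Reed–Solomon codes). *Fix $\ell\ge3$, and let $D<q/2$ and $F:\mathbb F_q^\ell\to\mathbb F_q$. Suppose that for every pair of axes, $F$ has individual degree at most $D$ on all but an $\eta$ fraction of the planes parallel to those axes. Then $F$ differs from some element of $\mathcal P_D$ on an $O_\ell(\eta)$ fraction of the points.*
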